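# EdgeDR Without Duality: A Short Competitive Analysis and the Cost of Forced Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—The EdgeDR mechanism of Chen, Jiao, Liu, and Wang switches cloudlets on and off during demand response. Its main theorem promises a fraction $(1-\frac1\kappa)\,\epsilon\,(\frac{\sigma-1}{\sigma})^2$ of the offline optimal welfare. Here $\kappa>1$ controls switching, $\epsilon$ compares the worst and the best welfare in a time slot, and $\sigma$ comes from a primal-dual analysis of the one-round auction. We prove the larger fraction $(1-\frac1\kappa)\epsilon$ in a few lines, with no analysis of the auction, and show that it is tight. We assume that feasible one-slot decisions have positive welfare, and that infeasibility never forces a start-up which the switching test rejects. The original proof uses the second assumption tacitly, and we show that the theorem is false without it. In general, our bound holds after subtracting the cost of forced start-ups. A small change to the switching rule removes this term, provided that all cloudlets start active and the auction can always serve the workload when all are active.

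**Index Terms**—Edge demand response, cloudlet control, competitive analysis, switching cost

## 1 Introduction

An operator of edge cloudlets can answer a request from the power grid by moving workload and shutting down the cloudlets that become empty. Restarting a cloudlet is expensive, however, and future demand is unknown. EdgeDR [1] handles this tradeoff with a counter. It accumulates the welfare earned since the last switch, and accepts a proposed switch once the counter reaches $\kappa$ times the start-up cost. Within each time slot, a greedy auction places the workload.

The main result of Chen et al., [1, Theorem 4], is a competitive ratio for this algorithm. Its proof has three stages. First, it derives an approximation ratio $\frac{\sigma}{\sigma-1}$ for the auction from a relaxation, three Fenchel conjugates, and weak duality. Second, it charges the switching cost to the counter. Third, it passes from the welfare ratio $\epsilon$ to an auxiliary ratio for exact one-round optima, and loses the approximation factor twice.

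We start from two observations. The first is that $\epsilon$ already compares any two feasible decisions in a slot, including those of the algorithm and the offline optimum. The first and third stages can therefore be replaced by one inequality. The second is that EdgeDR also switches, whatever the counter says, when its active cloudlets cannot serve the workload. The proof in [1] asserts that the counter covers every switch, which overlooks this case. Our contributions are as follows.

We prove that, for $\kappa>1$ and positive one-slot welfare, EdgeDR earns at least $(1-\frac1\kappa)\epsilon$ times the optimum, minus the cost $F$ of forced start-ups (Theorem 1). When $F=0$, as the original proof presumes, this strengthens the original guarantee. The proof uses no result of [1]. Its charging step is the standard one [1], [2], and the simplification is that no other machinery is needed.

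We show that the factor is tight and that $F$ cannot be omitted (Sec. 6). Thus we do not prove [1, Theorem 4] unconditionally, because in that form it is false. If the fully active system can always be served, a modified switching rule replaces $F$ by the start-up cost of the initially inactive cloudlets (Theorem 2).

We finally treat a second reading of $\epsilon$, in which only outputs of the auction are compared (Sec. 5). One approximation factor then suffices in place of two. The formula for $\sigma$ in [1] is invalid in general, and we derive a corrected one without duality. Theorem 1 does not depend on this part.

## 2 Model and Problem Formulation

**System Settings.** We use the model of [1]. Time runs over slots $t=1,\dots,T$, and we omit $t$ from inputs where possible. A *status* is a binary vector $x$, with $x_k=1$ if cloudlet $k$ is active. The initial status $x(0)$ is given. Cloudlet $k$ has capacity $R_k$ and start-up cost $\alpha_k\ge0$, so changing the status from $x$ to $x'$ costs

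$$C(x,x')=\sum_k\alpha_k[x'_k-x_k]^+ .$$

Each slot has $n$ workloads, indexed by an access point $i$ and a tenant $j$. Running workload $(i,j)$ on cloudlet $k$ at resource level $l$ uses $\lambda_{ij}^l$ units of capacity and has value $a_{ij}^{kl}$. It degrades delay by $d_{ij}^k$ and throughput by $\omega_{ij}^l$, each at a penalty of $c_{ij}$ per unit.

A *decision* $s$ consists of a status $x$ and one option $(k,l)$ for each workload. It is *feasible* if all degradations are within the tenants' tolerances and the load $L_k$ of each cloudlet is at most $R_kx_k$. Let $\mathcal F_t$ be the set of feasible decisions in slot $t$.

**Problem Formulation.** Cloudlet $k$ draws power $\beta_kL_k+\gamma_kx_k$. Power above the cap $P_{EDR}$ is generated locally at price $p\ge0$, and each active cloudlet costs $\varsigma$ to maintain. The non-switching welfare of $s$ is

$$W_t(s)=\sum_{i,j}\big(a_{ij}^{kl}-c_{ij}(d_{ij}^k+\omega_{ij}^l)\big)-p\Big[\sum_k(\beta_kL_k+\gamma_kx_k)-P_{EDR}\Big]^+-\varsigma\sum_kx_k ,$$

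where $(k,l)$ is the option chosen for $(i,j)$. The goal is to choose $s_t\in\mathcal F_t$, with status $x(t)$, so as to maximize

$$\sum_t W_t(s_t)-\sum_t C\big(x(t-1),x(t)\big). \tag{1}$$

We write ALG for the value of (1) obtained online and OPT for its offline maximum.

**The Guarantee.** Define

$$m_t=\min_{s\in\mathcal F_t}W_t(s),\qquad M_t=\max_{s\in\mathcal F_t}W_t(s),\qquad \epsilon=\min_t\frac{m_t}{M_t}. \tag{2}$$

We assume $m_t>0$, which makes $\epsilon$ a ratio of positive welfares in $(0,1]$. With $\frac{\sigma}{\sigma-1}$ denoting the approximation ratio of the auction, the claim of [1, Theorem 4] is

$$\mathrm{ALG}\ \ge\ \Big(1-\frac1\kappa\Big)\,\epsilon\,\Big(\frac{\sigma-1}{\sigma}\Big)^2\,\mathrm{OPT}. \tag{3}$$

The statement in [1] takes the extrema in (2) over all decision variables, without naming their domain. We have set degradation and local generation to their least feasible values, since allowing larger values can only lower $\epsilon$. We also require every workload to be served, as the text of [1] does. Its integer program permits dropping workloads, but a minimum that includes the empty decision would make $\epsilon\le0$. If only the offline optimum may drop workloads, Theorem 1 and its proof hold unchanged with $M_t$ taken over the larger set.

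## 3 Online Algorithm for Long-Term Problem

### 3.1 Online Algorithm Design

EdgeDR has two subroutines, which are Algorithms 1 and 3 of [1].

ALLOCATE takes a status $x$ and uses prices $\mu_k\ge0$ to give each option the score

$$\rho_{ij}^{kl}=a_{ij}^{kl}-c_{ij}(d_{ij}^k+\omega_{ij}^l)-(\mu_k+p\beta_k)\lambda_{ij}^l .$$

Among the unplaced workloads, it repeatedly takes the highest-scoring option that respects the tolerances and the remaining capacity. If it places all workloads, it returns a feasible decision and we call $x$ *servable*.

PROPOSE forms candidates from the current status, either by closing cloudlets one at a time or by opening them one at a time. It tries two orders for each, and one closing order is by decreasing $\beta_k$. It returns the servable candidate on which ALLOCATE earns the most, or the current status if there is none.

Algorithm 1 restates the online framework [1, Algorithm 2]. As in [1], we consider runs in which every slot ends with a servable status.

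**Algorithm 1** The EdgeDR Online Framework

1. Set $\Delta_0=0$. For $t=1,\dots,T$, perform Lines 2–5.
2. Let $\tilde x$ be the output of PROPOSE on $x(t-1)$.
3. Test whether $\Delta_{t-1}\ge\kappa\,C(x(t-1),\tilde x)$.
4. If the test passes or $x(t-1)$ is not servable, set $x(t)=\tilde x$ and $\Delta=0$. Otherwise set $x(t)=x(t-1)$ and $\Delta=\Delta_{t-1}$.
5. Execute the decision of ALLOCATE on $x(t)$, with non-switching welfare $w_t$. Set $\Delta_t=\Delta+w_t$.

In pricing a proposal, [1] omits the positive part in $C$. This does not affect the test, because a candidate only opens or only closes cloudlets and the counter is nonnegative.

We call a switch *forced* if it is made although the test fails. Let $F$ be the total cost of the forced switches.

### 3.2 Performance Analysis

**Theorem 1.** *Let $\kappa>1$ and $m_t>0$ for all $t$. Then Algorithm 1 satisfies*

$$\mathrm{ALG}\ \ge\ \Big(1-\frac1\kappa\Big)\,\epsilon\,\mathrm{OPT}-F .$$

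*In particular, if $F=0$, then (3) holds for every $\sigma>1$.*

*Proof.* Let $b_t$ be the switching cost paid in slot $t$ if the test passes, and let $b_t=0$ otherwise. The counter is nonnegative because every $w_t>0$. If the test passes, then $\kappa b_t\le\Delta_{t-1}$ and $\Delta_t=w_t$. If it fails, then $\Delta_t\le\Delta_{t-1}+w_t$. In both cases $\kappa b_t\le w_t+\Delta_{t-1}-\Delta_t$, and summing over $t$ gives

$$\kappa\sum_t b_t\le\sum_t w_t . \tag{4}$$

The executed decision is feasible, so $w_t\ge m_t\ge\epsilon M_t$. Switching costs are nonnegative, so $\mathrm{OPT}\le\sum_tM_t$. Hence

$$\mathrm{ALG}+F=\sum_t(w_t-b_t)\ge\Big(1-\frac1\kappa\Big)\sum_tw_t\ge\Big(1-\frac1\kappa\Big)\,\epsilon\,\mathrm{OPT}.$$

If $F=0$, then $\mathrm{OPT}\ge\mathrm{ALG}>0$, so the extra factor $(\frac{\sigma-1}{\sigma})^2<1$ in (3) only weakens the bound. □

The proof uses only the feasibility of the subroutines' outputs, so it applies to any allocation rule and any proposal rule.

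The condition $F=0$ says that every switch costs at most $1/\kappa$ times the welfare earned since the previous one. This is exactly the assertion that opens the proof in [1]. One could instead count unservable statuses in (2) with welfare $-\infty$, the value that [1] gives them. Then $\epsilon>0$ itself implies $F=0$, and Theorem 1 yields (3) with no further condition. That convention excludes nearly all inputs, so we do not adopt it.

## 4 Prepaid Start-Up Mechanism

A forced start-up cannot be postponed, but the earlier shutdown that made it necessary can be. This suggests charging the counter when a cloudlet closes, a change of accounting familiar from data center right-sizing [3], [4]. The *prepaid* algorithm differs from Algorithm 1 in two ways:

- Line 3 tests whether $\Delta_{t-1}\ge\kappa\,C(\tilde x,x(t-1))$. That is, it prices the cloudlets being closed.
- If $x(t-1)$ is not servable, PROPOSE considers only candidates that open cloudlets, including the fully active status.

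The objective is still (1).

**Theorem 2.** *Let $\kappa>1$. Suppose that, in every slot, $m_t>0$ and the fully active status is servable. Then the prepaid algorithm serves all workloads and satisfies*

$$\mathrm{ALG}\ \ge\ \Big(1-\frac1\kappa\Big)\,\epsilon\,\mathrm{OPT}-\sum_k\alpha_k\big(1-x_k(0)\big).$$

*Proof.* When the current status is not servable, the proposal is servable and closes nothing, so it passes the test. Thus every switch passes the test, and the derivation of (4) applies with $b_t=C(x(t),x(t-1))$. Since $C(x,x')-C(x',x)=\sum_k\alpha_k(x'_k-x_k)$, the switching cost actually paid is

$$\sum_tb_t+\sum_k\alpha_k\big(x_k(T)-x_k(0)\big)\le\frac1\kappa\sum_tw_t+\sum_k\alpha_k\big(1-x_k(0)\big).$$

The claim follows from $\sum_tw_t\ge\epsilon\sum_tM_t\ge\epsilon\,\mathrm{OPT}$. □

If all cloudlets are initially active, the additive term vanishes. The prepaid algorithm then satisfies (3) even when demand forces start-ups.

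## 5 Role of the One-Round Auction

The statement of [1, Theorem 4] and the estimate of $\epsilon$ that follows it range over arbitrary placements, as (2) does. Its proof, however, can be read as comparing only outputs of ALLOCATE. We now cover that reading. For a servable status $x$, let $A_t(x)$ be the welfare of the output. Put

$$\epsilon'=\min_t\frac{\min_xA_t(x)}{\max_xA_t(x)},$$

where both extrema are over servable statuses.

**Theorem 3.** *Let $\kappa>1$, and let $A_t(x)>0$ for all slots $t$ and servable $x$. Let $\bar s_t$, with status $\bar x(t)$, be the decisions of an offline optimum. Suppose that, for some $\sigma>1$ and all $t$, the status $\bar x(t)$ is servable and $A_t(\bar x(t))\ge\frac{\sigma-1}{\sigma}W_t(\bar s_t)$. Then Algorithm 1 satisfies*

$$\mathrm{ALG}\ \ge\ \Big(1-\frac1\kappa\Big)\,\epsilon'\,\frac{\sigma-1}{\sigma}\,\mathrm{OPT}-F .$$

*Proof.* Inequality (4) needs only $w_t>0$. Combine it with $w_t\ge\epsilon'A_t(\bar x(t))\ge\epsilon'\frac{\sigma-1}{\sigma}W_t(\bar s_t)$ and $\sum_tW_t(\bar s_t)\ge\mathrm{OPT}$. □

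The hypothesis on $\sigma$ holds whenever $\frac{\sigma}{\sigma-1}$ is an approximation ratio of ALLOCATE for $W_t$. We next compute such a ratio directly.

Fix a slot and a servable status $x$. Call an option *admissible* if it respects the tolerances and $\lambda_{ij}^l\le R_kx_k$. Let $\rho_{\min}$ be the least score of an admissible option, and put

$$P'=P_{EDR}-\sum_k\gamma_kx_k,\qquad D=\sum_k\mu_kR_kx_k+pP',\qquad B=n\rho_{\min}-\varsigma\sum_kx_k .$$

Let $G\ge0$ be the sum, over all workloads, of the best admissible score minus the score obtained in ALLOCATE. It vanishes unless some workload finds its best option blocked by earlier placements.

**Lemma 1.** *Suppose that $P'\ge0$, $B>0$, and $D+G>0$, and put $\sigma=1+B/(D+G)$. Then $A_t(x)\ge\frac{\sigma-1}{\sigma}W_t(s)$ for every $s\in\mathcal F_t$ with status $x$.*

*Proof.* Let $\rho(s)$ be the total score of a feasible decision $s$ with status $x$. By the definitions,

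$$W_t(s)+\varsigma\sum_kx_k-\rho(s)=\sum_k\mu_kL_k+p\min\Big\{\sum_k\beta_kL_k,\;P'\Big\}\in[0,D].$$

The output of ALLOCATE has total score at least $n\rho_{\min}$ and at least $\rho(s)-G$. Hence $A_t(x)\ge B$, and

$$W_t(s)\le A_t(x)+D+G=A_t(x)+\frac{B}{\sigma-1}\le\frac{\sigma}{\sigma-1}A_t(x).\qquad\square$$

When the lemma applies to every $\bar x(t)$, the least of the resulting values of $\sigma$ can be used in Theorem 3.

For $G=0$ and $\varsigma=0$, the lemma gives $\sigma=1+n\rho_{\min}/D$, which is the formula of [1, Theorem 2]. The maintenance term appears because that theorem leaves maintenance out of its objective, while $W_t$ includes it. The term $G$ appears because the duality argument in [1] identifies each workload's obtained score with its best score. Sec. 6.2 shows that $G$ cannot be dropped.

## 6 Worst-Case Evaluation

### 6.1 Instance Setup

All instances have two cloudlets with $\beta_2>\beta_1$, one resource level, no degradation penalties, and a power cap that is never exceeded. The prices $p$ and $\mu_k$ are positive and small enough that scores are positive and ALLOCATE prefers the option of higher value. We write a status as its set of active cloudlets. Unless stated otherwise, $x(0)=\{1,2\}$ and there is one workload, whose values on the two cloudlets are $(a^1,a^2)$.

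### 6.2 Evaluation Results

**Forced switches refute the unconditional claim.** Let $R_1=1$, $R_2=2$, $(a^1,a^2)=(10,9)$, $\varsigma=1$, and $\alpha_2=16$. Let $T$ be even. The workload has size 1 in odd slots and size 2 in even slots. Feasible welfares range from 7 to 9 in odd slots and from 7 to 8 in even slots. Thus $\epsilon=7/9$, and likewise $\epsilon'=7/8$. ALLOCATE is exact on this instance.

In each odd slot, the unique best status $\{1\}$ is proposed. Closing cloudlet 2 is free, so Algorithm 1 does so and earns 9. In the next slot, it must reopen cloudlet 2, paying 16 and earning 7. Therefore $\mathrm{ALG}=0$, whereas keeping the status $\{2\}$ earns $8T$. So (3) fails for all $\kappa>1$ and $\sigma>1$, with either $\epsilon$ or $\epsilon'$. No additive constant independent of $T$ repairs it.

**The factor in Theorem 1 is tight.** Fix $\kappa>1$, $\eta\in(0,1)$, and $0<\delta<\min\{\eta/2,1-\eta\}$. Use unit capacities, a unit workload, and $\varsigma=\delta$. The values are $(1,\eta)$ in slot 1 and $(\eta,1)$ afterwards, so $\epsilon=(\eta-2\delta)/(1-\delta)$. For $T\ge3$, define $\alpha_2$ by

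$$\kappa\alpha_2=(1-\delta)+(T-2)(\eta-\delta).$$

Algorithm 1 closes cloudlet 2 in slot 1. Every later proposal is $\{1,2\}$, and the test first passes in slot $T$. Hence $F=0$ and $\mathrm{ALG}=(\kappa-1)\alpha_2+1-2\delta$. Keeping both cloudlets active earns $T(1-2\delta)$. Letting $T\to\infty$ and then $\delta\to0$, we get $\epsilon\to\eta$ and $\limsup\mathrm{ALG}/\mathrm{OPT}\le(1-\frac1\kappa)\eta$.

**A cold start requires an additive term.** Let $x(0)=\emptyset$, $T=2$, $R_1=1$, $R_2=2$, $\alpha_1=\alpha_2=3$, $\varsigma=0$, and $(a^1,a^2)=(2,2)$. Then $\epsilon=1$. In slot 1, either cloudlet can serve the workload. In slot 2, a fair coin selects either a unit workload whose delay tolerance only cloudlet 1 meets, or a workload of size 2 that only cloudlet 2 can serve.

In both cases $\mathrm{OPT}=1$. Any online algorithm that serves all workloads, even a randomized one, starts both cloudlets with probability at least $1/2$. Its expected welfare is at most $4-\frac92<0$. Thus no such algorithm has a purely multiplicative guarantee from every initial status.

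**The original formula for $\sigma$ fails when capacity binds.** Let $T=1$ and $\varsigma=0$. Use unit capacities and two unit workloads with values $(4,3)$ and $(3,1)$. The only servable status is $\{1,2\}$, so $\epsilon'=1$ and $F=0$. ALLOCATE earns $4+1=5$, while the optimum is $3+3=6$.

As the prices tend to zero, $1+n\rho_{\min}/D\to\infty$, so [1, Theorem 2] would promise a value approaching 6. For $\kappa>6$, this also refutes (3) when $\epsilon'$ is combined with that formula for $\sigma$. Theorem 1 is unaffected, since $\epsilon=5/6$.

## 7 Related Work

Ren and Islam [5] and Zhang et al. [6] use auctions to involve colocation tenants in demand response, and Sun et al. [7] give online mechanisms. Chen et al. [8] add on/off control of whole cloudlets and extend it to EdgeDR [1]. The model, Algorithm 1, its subroutines, and the parameter $\epsilon$ are theirs. We are not aware of a later simplification of their competitive analysis. We do not study payments or truthfulness.

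The closest method is the online lazy migration algorithm of Zhang et al. [2] for cost minimization. It delays a migration until enough other cost has accumulated, and its analysis combines a charging argument with a per-slot ratio of extreme costs. Theorem 1 follows this two-step pattern, and inequality (4) is the charging step of [1] with forced switches separated out. What we add is that the pattern already covers an approximate auction, together with the treatment of forced switches and the examples of Sec. 6.

Lin et al. [3] design lazy capacity provisioning by charging the switching cost either at power-up or at power-down. Albers and Quedenfeld [4] extend it to integral numbers of servers. Theorem 2 applies their accounting idea to the EdgeDR counter.

## 8 Conclusion

With positive one-slot welfare and no forced start-ups, the competitive guarantee of EdgeDR follows from one telescoping sum and the definition of $\epsilon$. The resulting factor $(1-\frac1\kappa)\epsilon$ improves on the original one and is tight. Forced start-ups can reduce the welfare of the original algorithm to zero. Charging the counter at shutdown restores the guarantee, up to the cost of starting the initially inactive cloudlets, whenever the fully active system is servable.

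## References

[1] S. Chen, L. Jiao, F. Liu, and L. Wang, "EdgeDR: An online mechanism design for demand response in edge clouds," *IEEE Transactions on Parallel and Distributed Systems*, 2022.

[2] L. Zhang, C. Wu, Z. Li, C. Guo, M. Chen, and F. C. M. Lau, "Moving big data to the cloud: An online cost-minimizing approach," *IEEE Journal on Selected Areas in Communications*, 2013.

[3] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Transactions on Networking*, vol. 21, no. 5, pp. 1378–1391, 2013.

[4] S. Albers and J. Quedenfeld, "Optimal algorithms for right-sizing data centers — Extended version," arXiv:1807.05112, 2018.

[5] S. Ren and M. A. Islam, "Colocation demand response: Why do I turn off my servers?" in *USENIX ICAC*, 2014.

[6] L. Zhang, S. Ren, C. Wu, and Z. Li, "A truthful incentive mechanism for emergency demand response in colocation data centers," in *IEEE INFOCOM*, 2015.

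[7] Q. Sun, C. Wu, Z. Li, and S. Ren, "Colocation demand response: Joint online mechanisms for individual utility and social welfare maximization," *IEEE Journal on Selected Areas in Communications*, vol. 34, no. 12, pp. 3978–3992, 2016.

[8] S. Chen, L. Jiao, L. Wang, and F. Liu, "An online market mechanism for edge emergency demand response via cloudlet control," in *IEEE INFOCOM*, 2019, pp. 2566–2574.
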